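\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathrm{J}}

\title{Critical Points and Occam's Razor \\ in Deep Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters at which the Jacobian of a neural network loses rank are central to Singular Learning Theory. We determine them for transformers of any depth and width on real-valued tokens, with causal multi-head softmax attention, rotary encodings, SwiGLU blocks, RMS normalization and skip connections. Using Ax's Theorem on exponentials, we prove that the kernel of the Jacobian is the direct sum of the kernels of the individual blocks, unless some block collapses to a polynomial. Apart from a sign coincidence specific to gated activations, which we also resolve, the critical points are therefore exactly the subnetworks, where a channel or neuron is inactive or two units of a block share their gate. These are also exactly the points where the local learning coefficient drops. The same method shows that the end-to-end function determines the depth and every block, with no genericity assumption.
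\end{abstract}

\section{Introduction}

The Fisher information of a neural network has a typical rank, which drops at special parameters. These are the \emph{critical points} of the parametrization. According to Singular Learning Theory (SLT), Bayesian learning favors the parameters around which the model is most degenerate \cite{watanabe}. To read this as a preference for simple models, one has to know that the degenerate parameters are the simple ones.

Kohn, Marchetti, Shabir, Shahverdi and Wang \cite{source} proved such a statement for fully-connected networks with activation $z^r$. When $r$ is large compared to the architecture, the critical points are the \emph{subnetworks}, whose neurons can be pruned. They observed that this equivalence depends on the architecture, and left residual and attention-based networks open. Skip connections are a real obstacle. All layers read from and write to one stream, so a change in one layer might be undone in any other.

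We solve this problem for the transformer architecture of the LLaMA family \cite{llama}, with its actual nonlinearities and real-valued tokens. Our main result is that no compensation between layers occurs: \emph{if no block collapses to a polynomial, a variation of the weights fixes the output to first order only if it fixes every block to first order}. The blocks may be arbitrarily wide, may contain degenerate units, and may be copies of one another. We compute the kernel of each block, which gives the exact rank of the Jacobian and decides criticality at every parameter. When no block contains two neurons with opposite gates, the following are equivalent:
\begin{itemize}[nosep]
\item the weights are a critical point;
\item the weights are a subnetwork;
\item the local learning coefficient is less than half the dimension of the model.
\end{itemize}

The proof in \cite{source} rests on Mason's Theorem, the function-field form of the $abc$-conjecture. We use Ax's Theorem \cite{ax}, the function-field form of Schanuel's conjecture. We show that normalization makes the exponentials in different layers algebraically independent. They can then be replaced by free variables, and each layer can be moved separately.

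\section{Related Work}

\paragraph{Critical points of neural networks.}
Fukumizu \cite{fukumizu} showed that a shallow sigmoidal network has nonsingular Fisher information exactly when it is irreducible. Critical points are also known for linear \cite{trager}, polynomial convolutional \cite{cnn} and high-degree monomial networks \cite{source}. For polynomial residual networks, Dahlgren, Marchetti and Kohn \cite{resnet} give necessary conditions for criticality.

\paragraph{Geometry of attention.}
The generic fibers of deep attention without softmax are described in \cite{henry}, and the symmetries of one multi-head layer with rotary encodings in \cite{tran}. The closest work is by Konda, who studies deep normalized attention \cite{konda1} and proves that LLaMA-style decoders are identifiable, up to a gauge group, on a set of nondegenerate parameters \cite{konda2}. Identifiability does not imply regularity, as the map $t\mapsto t^3$ shows. Whether the kernel of the differential is the tangent space of the gauge orbit throughout that set is posed in \cite[Open problem 7.4]{konda2}. For the model considered here, we prove this description of the kernel under explicit conditions on each block (see also Appendix \ref{app:emb}), and we compute the kernel at degenerate parameters as well.

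\paragraph{Sparsity and singular learning.}
Many heads of a trained transformer can be pruned \cite{michel}, and estimates of the local learning coefficient \cite{lau} are used to study how heads specialize \cite{wang}. Our result links exact prunability to that coefficient.

\paragraph{Poles and transcendence.}
Separating units by their complex poles is a classical idea \cite{fefferman,fukumizu,vlacic}. So is the principle that algebraic relations in a tower of exponentials come from linear relations among the exponents \cite{ax,risch}. Our contribution to this method is to exclude all such linear relations between different layers of a normalized residual network.

\section{Background}

\subsection{Transformers and their Neuromanifolds}

Fix a model dimension $d\ge2$, a nonzero odd real polynomial $p$, and put
\begin{equation}
N(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad \sigma(z)=\frac{z}{1+e^{-p(z)}}.
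\end{equation}
The map $N$ is RMS normalization with a positive stabilizing constant, after rescaling the stream and absorbing the gains into the weights. The choice $p(z)=z$ gives SiLU, and a suitable cubic gives the usual tanh form of GELU.

Fix rotary angles $0\le\vartheta_1<\dots<\vartheta_m<\pi$, and let $\nu$ be the number of distinct values among the $e^{\pm \mathrm{i}\vartheta_t}$. \emph{Throughout, the context length satisfies $n>3\nu$.} A \emph{factorization} over $\F\in\{\R,\C\}$ is a pair of \emph{factors} $P,R\in\F^{d\times r}$ with $1\le r<d$, representing the matrix $PR^*$. Each factorization may have its own inner dimension $r$.

\begin{defn}
A \emph{unit} consists of a \emph{gate} and a \emph{value matrix} $M=OV^\top$, given by a real factorization. It acts on sequences $(y_1,\dots,y_n)$ in $\R^d$, and is of one of two types.
\begin{itemize}
\item A \emph{neuron} has a gate $w\in\R^d$. Its output at position $i$ is $\sigma(w^\top y_i)My_i$.
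\item A \emph{head} has a gate $C=(C_1,\dots,C_m)$. Each $C_t=Q_tK_t^*$ is given by a factorization, real if $\vartheta_t=0$ and complex otherwise. Its output at position $i$ is
\begin{equation}
\frac{\sum_{j\le i}\exp(y_i^\top A_{i-j}y_j)\,My_j}{\sum_{j\le i}\exp(y_i^\top A_{i-j}y_j)},\qquad A_s=\operatorname{Re}\sum_t e^{\mathrm{i}s\vartheta_t}C_t.
\end{equation}
\end{itemize}
A \emph{block} is a nonempty sum of neurons (a \emph{feed-forward block}) or of heads (an \emph{attention block}).
\end{defn}

\begin{defn}
The \emph{transformer} with blocks $B_1,\dots,B_L$ updates its input $X^0\in(\R^d)^n$ by
\begin{equation}\label{eq:update}
X^l=X^{l-1}+B_l(N(X^{l-1})),
\end{equation}
with $N$ applied to each token. Its output $f_\W(X^0)$ is the last token of $X^L$. The weights $\W$ consist of all factors and all gates of neurons, and range over a real vector space $\mathcal W$. The \emph{neuromanifold} $\mathcal M$ is the image of $\varphi\colon\W\mapsto f_\W$.
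\end{defn}

The two types of blocks may occur in any order. In LLaMA they alternate, neurons and rotary factorizations have $r=1$, and $\nu$ is the head dimension. Attention without positional encoding is the case $m=1$, $\vartheta_1=0$, where four tokens suffice. Embeddings and grouped queries are treated in Appendix \ref{app:emb}.

We will use two elementary facts. First, a map of Euclidean space that differs from the identity by a bounded continuous map is onto, by Brouwer's theorem. This applies to \eqref{eq:update}. Second, by Vandermonde's determinant, if a linear combination of the $\nu$ sequences $s\mapsto e^{\pm\mathrm{i}s\vartheta_t}$ vanishes at $\nu$ consecutive integers, then all its coefficients vanish. In particular, a head with nonzero gate has $A_s\ne0$ for at least three $s\in\{1,\dots,n-1\}$.

\subsection{Subnetworks and their Fibers}

\begin{defn}
The weights $\W$ are a \emph{subnetwork} if they contain at least one of the following:
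\begin{itemize}[nosep]
\item an \emph{inactive channel}, i.e., a factor whose rank is less than its inner dimension;
\item an \emph{inactive neuron}, i.e., one with gate $w=0$;
\item two \emph{redundant} units, i.e., units of the same block with the same gate.
\end{itemize}
\end{defn}

In each case, fewer weights compute the same function. In the first, the inner dimension can be lowered, which for a standard neuron deletes it. In the second, the neuron can be deleted. In the third, one gate can be deleted by merging the two units and adding their value matrices.

\begin{exmp}
Take two consecutive blocks with one neuron each. Let both have gate $w\neq0$, and let their value matrices be $aw^\top$ and $a'w^\top$, where $a,a'$ are nonzero and orthogonal to $w$. Without normalization, the network would compute $x+\sigma(w^\top x)(w^\top x)(a+a')$, and weight could be moved freely between the layers. Our definition does not count this as a subnetwork. Indeed, we will see that normalization makes it a regular point.
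\end{exmp}

Each factorization has the \emph{gauge symmetry} $(P,R^*)\mapsto(PG,G^{-1}R^*)$, with $G\in\mathrm{GL}_r(\F)$. The product of these groups has dimension $\gamma=\sum r^2\dim_\R\F$, summed over all factorizations. A dot will denote the derivative along a \emph{variation} $\dot\W\in\mathcal W$.

\begin{lemm}\label{lem:fiber}
The fiber $\varphi^{-1}(f_\W)$ contains a submanifold through $\W$ of dimension at least $\gamma$, and of dimension greater than $\gamma$ if $\W$ is a subnetwork. If all factors have full rank, the variations that fix all gates and value matrices to first order form the tangent space of the gauge orbit, of dimension $\gamma$.
\end{lemm}

\begin{proof}
Consider one factorization, and let $s=\operatorname{rk}PR^*$. Choose a basis of $\F^r$ that begins with a basis of a complement of $\ker P\cap\operatorname{im}R^*$ in $\operatorname{im}R^*$, followed by a basis of that intersection. Then $P=(P_1,0,P_3)$, and $R^*$ has row blocks $S_1,S_2,0$, where $P_1$ and $S_1$ have rank $s$. With $\Pi=P_1G+P_3'\Xi$, the map
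\begin{equation}
(G,\Theta,\Xi,P_3',S_2')\longmapsto\left((\Pi,\,-\Pi\Theta,\,P_3'),\ \begin{pmatrix}G^{-1}S_1+\Theta S_2'\\ S_2'\\-\Xi G^{-1}S_1\end{pmatrix}\right)
\end{equation}
has constant product $P_1S_1$ and is an immersion at $(I,0,0,P_3,S_2)$. Its source has dimension $r^2+(d-r)(r-s)$ over $\F$. Taking the product over all factorizations gives dimension at least $\gamma$, and more if there is an inactive channel.

If $P$ and $R$ have full rank, then $\dot PR^*+P\dot R^*=0$ means that $\dot P=P\Omega$ and $\dot R^*=-\Omega R^*$ for a unique $\Omega$. This proves the last claim.

Finally, let $\W$ be a subnetwork whose factors have full rank. For an inactive neuron, replace $O$ by $(1+t)O$. For redundant units, replace $O$ by $O+tO'\Omega$ and $V'$ by $V'-tV\Omega^\top$, with $\Omega\ne0$. Either line stays in the fiber and changes a value matrix to first order. Its gauge translates sweep out a submanifold of dimension $\gamma+1$.
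\end{proof}

To describe arbitrary weights, we group the units of each block into \emph{classes}. Heads are in the same class if their gates are equal. Neurons are in the same class $c$ if their gates agree up to sign, and we write $w_k=\varepsilon_kw_c$ with $\varepsilon_k=\pm1$. A class is \emph{nonzero} if its gate is. Let $M_c$ be the sum of the value matrices in $c$.

\begin{defn}
A block is \emph{collapsed} if $M_c=0$ for all its nonzero classes.
\end{defn}

Since $\sigma(z)-z/2$ is even, a collapsed feed-forward block computes a quadratic polynomial. A collapsed attention block is linear.

\section{Motivation: Rank, and its Role in Learning}

The Jacobian $\J_\W\varphi$ sends a variation $\dot\W$ to the analytic function $\dot f_\W$. We write $\dim\mathcal M$ for its maximal rank.

\begin{defn}
The weights $\W$ are \emph{critical} if $\operatorname{rk}\J_\W\varphi<\dim\mathcal M$, and \emph{regular} otherwise.
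\end{defn}

Consider regression with standard Gaussian noise and true weights $\W$. Let the input distribution have compact support with nonempty interior. The Kullback--Leibler divergence is
\begin{equation}
\mathcal K(\W')=\tfrac12\,\mathbb E\,\|f_{\W'}(X)-f_\W(X)\|^2.
\end{equation}
Its Hessian at $\W$ is the Fisher information. By analyticity in $X$, the kernel of this Hessian is $\ker\J_\W\varphi$. It consists of the directions about which no data set carries first-order information.

\subsection{Relation to SLT}

The \emph{local learning coefficient} $\lambda(\W)$ is the supremum of the $s>0$ such that $\mathcal K^{-s}$ is integrable near $\W$. It multiplies the logarithm of the sample size in the free energy of a small neighborhood of $\W$ \cite{watanabe,lau}. Among parameters that fit equally well, those with smaller $\lambda$ therefore receive more posterior mass. The rank does not determine $\lambda$ in general. For transformers, we will show that both drop at subnetworks (Corollary \ref{cor:llc}).

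\section{Main Result}

We say that $\W$ has \emph{opposite gates} if two neurons of one block have gates $w$ and $-w$, with $w\ne0$.

\begin{thm}\label{thm:main}
We have $\dim\mathcal M=\dim\mathcal W-\gamma$. Weights without opposite gates are critical if and only if they are a subnetwork.
\end{thm}

This follows from a description of the whole kernel, which also covers subnetworks and opposite gates. For a class $c$ of heads and $s\in\mathbb Z$, define
\begin{equation}
\Delta^c_s(b,b')=\sum_{h\in c}(y^\top\dot A_{h,s}b)\,M_hb'.
\end{equation}
This is trilinear in $y,b,b'\in\R^d$; we omit $y$ from the notation.

\begin{thm}\label{thm:kernel}
Suppose that no block of $\W$ is collapsed. Then $\dot\W\in\ker\J_\W\varphi$ if and only if, in every block, the following hold identically in $y$:
\begin{enumerate}[label=\textnormal{(K\arabic*)},nosep]
\item $\dot M_c=0$ for every class of heads and every nonzero class of neurons;
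\item $\Delta^c_s$ is alternating in $b,b'$ and independent of $s$, for every class of heads;
\item $\sum_{k\in c}\varepsilon_k(\dot w_k^\top y)M_ky=0$ for every nonzero class of neurons;
\item $\sum_k\big((w_k^\top y)\dot M_ky+(\dot w_k^\top y)M_ky\big)=0$, summed over all neurons of the block.
\end{enumerate}
In particular, the rank of $\J_\W\varphi$ is the sum of the ranks of its blocks, regarded as networks of depth one.
\end{thm}

The proof relies on the following case of Ax's Theorem.

\begin{thm}[{\cite[Theorem 3]{ax}}]\label{thm:ax}
Let $z_1,\dots,z_q$ be real-analytic functions of $\xi\in\R^d$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\R(z_1,\dots,z_q,e^{z_1},\dots,e^{z_q})$ has transcendence degree over $\R$ at least $q$ plus the generic rank of $(\partial z_i/\partial\xi_j)$.
\end{thm}

A \emph{Nash function} on $\R^d\times\R_{>0}^q$ is a real-analytic function that is algebraic over the field of rational functions.

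\begin{cor}\label{cor:ax}
In Theorem \ref{thm:ax}, suppose also that each $z_i$ is algebraic over $\R(\xi,e^{z_1},\dots,e^{z_q})$. Then a Nash function vanishing at all points $(\xi,e^{z_1(\xi)},\dots,e^{z_q(\xi)})$ is zero.
\end{cor}

\begin{proof}
Adjoin the functions $c_1\xi_1,\dots,c_d\xi_d$ to the $z_i$. Choosing each $c_j$ outside a countable set preserves linear independence. Theorem \ref{thm:ax} gives transcendence degree at least $q+2d$, so the functions $\xi_j$, $e^{c_j\xi_j}$, $e^{z_i}$ are algebraically independent. A nonzero Nash function $g$ satisfies an equation $\sum_k a_kg^k=0$ with polynomial coefficients and $a_0\ne0$. If $g$ vanished at the given points, so would $a_0$, contradicting this independence.
\end{proof}

\paragraph{Fixing the prefix.}
We fix the first $n-1$ input tokens, called the \emph{prefix}, and vary the last token $\xi$. By causality, the normalized inputs $b_1,\dots,b_{n-1}$ of a block at the earlier positions do not depend on $\xi$. We write $y=b_n$ for its normalized input at the last position.

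The map from prefixes to $(b_1,\dots,b_{n-1})$ is analytic and onto a product of open unit balls. Thus, a nonzero polynomial in these vectors is nonzero for almost every prefix. Call a prefix \emph{general} if, in every attention block:
\begin{itemize}[nosep]
\item $\sum_{j<n}A^{(j)}b_j\ne0$ whenever each $A^{(j)}$ is an integer combination of the matrices $A_{h,n-j}$ of the heads $h$, and not all $A^{(j)}$ vanish;
\item $M_c(b_j-b_k)\ne0$ whenever $M_c\ne0$ and $j<k<n$.
\end{itemize}
These are countably many conditions, so almost every prefix is general. From now on, all prefixes are general.

\paragraph{Freeing the exponentials.}
The \emph{exponents} of a block are the following polynomials in $y$: the $p(z_c)$ with $z_c=w_c^\top y$ in the feed-forward case, and the $\psi_{c,j}=y^\top A_{c,n-j}b_j$ with $1\le j\le n$ in the attention case. They generate a free abelian group $\Lambda$ of polynomials without constant term. Consider the torus $\T=\operatorname{Hom}(\Lambda,\C^*)$ and its Zariski dense subset $\T^+=\operatorname{Hom}(\Lambda,\R_{>0})$. A basis of $\Lambda$ gives coordinates on both. Write $T^\psi$ for the value of $T\in\T$ at $\psi$, and set
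\begin{equation}
\eta_c=\frac{T^{p(z_c)}-1}{T^{p(z_c)}+1},\qquad Z_c=\sum_{j=1}^nT^{\psi_{c,j}},\qquad\alpha_{c,j}=\frac{T^{\psi_{c,j}}}{Z_c}.
\end{equation}
The output of the block at the last position is obtained by substituting $T^\psi=e^{\psi(y)}$ in
\begin{equation}\label{eq:B}
B(y;T)=\tfrac12\sum_k(w_k^\top y)M_ky+\tfrac12\sum_cz_c\eta_cM_cy
\qquad\text{or}\qquad
B(y;T)=\sum_{c,j}\alpha_{c,j}M_cb_j.
\end{equation}
Its derivative along $\dot\W$, with all its inputs held fixed, is obtained in the same way from
\begin{equation}\label{eq:dff}
\begin{aligned}
\dot B(y;T)={}&\tfrac12\sum_k\big((w_k^\top y)\dot M_ky+(\dot w_k^\top y)M_ky\big)+\tfrac12\sum_cz_c\eta_c\dot M_cy\\
&+\sum_c\Big(\tfrac12\eta_c+\tfrac14z_cp'(z_c)(1-\eta_c^2)\Big)\sum_{k\in c}\varepsilon_k(\dot w_k^\top y)M_ky
\end{aligned}
\end{equation}
in the feed-forward case, where only nonzero classes contribute to the sums over $c$, and from
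\begin{equation}\label{eq:datt}
\dot B(y;T)=\sum_c\Big(\sum_j\alpha_{c,j}\big(\dot M_cb_j+\Delta^c_{n-j}(b_j,b_j)\big)-\sum_{j,k}\alpha_{c,j}\alpha_{c,k}\Delta^c_{n-j}(b_j,b_k)\Big)
\end{equation}
in the attention case. The same formulas hold at position $i$, with $n$ replaced by $i$. Hence (K1)--(K4) make the derivative of a block vanish at every position. By the chain rule, this proves the `if' part of Theorem \ref{thm:kernel}.

For the converse, we first show that different classes have different poles.

\begin{lemm}\label{lem:poles}
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item In a feed-forward block, every nonempty set of nonzero classes contains a class $c$ such that, at some point of $\T$, the function $\eta_c$ has a pole and the other $\eta_{c'}$ from the set are finite. Consequently, the constant $1$ and the $\eta_c,\eta_c^2$ of all nonzero classes are linearly independent.
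\item In an attention block, the hypersurfaces $\Gamma_c=\{Z_c=0\}\subset\T$ of the nonzero classes are irreducible and distinct. The set $J_c=\{j:\psi_{c,j}\ne0\}$ does not depend on the prefix and contains at least three indices $j<n$. The map $T\mapsto(T^{\psi_{c,j}})_j$ sends $\Gamma_c$ onto
\begin{equation}
H_c=\Big\{t\in(\C^*)^n:\ \sum_jt_j=0,\ \ t_j=1\text{ for }j\notin J_c\Big\}.
\end{equation}
\end{enumerate}
\end{lemm}

\begin{proof}
(a) The polynomials $\chi_c=p(z_c)$ are nonzero and distinct up to sign, as their leading forms show. Fix an inner product on polynomials, and choose $c$ in the set with $\|\chi_c\|$ maximal. The functional $\mu=\langle\,\cdot\,,\chi_c\rangle/\|\chi_c\|^2$ satisfies $\mu(\chi_c)=1$, and $|\mu(\chi_{c'})|<1$ for the other classes of the set. The required point is $T^\psi=e^{\mathrm{i}\pi\mu(\psi)}$. Applying this to the classes occurring in a linear relation proves independence.

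(b) By generality, an index $j<n$ lies in $J_c$ exactly when $A_{c,n-j}\ne0$, while $\psi_{c,n}$ does not involve the prefix. This gives the claims on $J_c$. Let $\Lambda^{(j)}$ be generated by the exponents with index $j$. These are linear forms for $j<n$ and quadratic forms for $j=n$, so generality gives $\Lambda=\bigoplus_j\Lambda^{(j)}$. In suitable coordinates, therefore,
\begin{equation}
Z_c=n-|J_c|+\sum_{j\in J_c}T_j^{m_j},\qquad m_j\ge1.
\end{equation}
Surjectivity onto $H_c$ follows. For distinct $j,k\in J_c$, write $Z_c=T_j^{m_j}+(T_k^{m_k}+g)$, where $g$ is nonzero and involves neither $T_j$ nor $T_k$. The term in parentheses is nonconstant and square-free, so $Z_c$ is irreducible by Eisenstein's criterion.

If $\Gamma_c=\Gamma_{c'}$, the set of exponents of $Z_{c'}$ is the translate of that of $Z_c$ by some $\chi\in\Lambda$. Suppose that $\chi$ has a nonzero component in $\Lambda^{(i)}$. Then so do the distinct elements $\chi+\psi_{c,j}$ for $j\in J_c\setminus\{i\}$. There are at least two of them, while $Z_{c'}$ has at most one such exponent. Hence $\chi=0$, and $\psi_{c,j}=\psi_{c',j}$ for all $j$. By generality, $A_{c,s}=A_{c',s}$ for $1\le s<n$, so $c=c'$.
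\end{proof}

\begin{lemm}\label{lem:block}
Suppose that $\dot B(y;T)$ is independent of $T$ for every unit vector $y$ and every general prefix. Then it is independent of $T$ for all $y$. If it is also independent of $y$ for every general prefix, then the block satisfies \textnormal{(K1)--(K4)}.
\end{lemm}

\begin{proof}
Consider a feed-forward block. By Lemma \ref{lem:poles}(a), the coefficients of $\eta_c^2$ and $\eta_c$ in \eqref{eq:dff} vanish on the unit sphere, for every nonzero class. The factor $z_cp'(z_c)$ is nonzero on a dense subset of the sphere. By homogeneity, the first coefficient gives (K3), and then the second gives (K1). What remains of $\dot B$ is half the left-hand side of (K4). This is a quadratic form in $y$, so it vanishes if it is constant.

Consider an attention block and a nonzero class $c$. Multiply \eqref{eq:datt} by $Z_c^2$ and restrict to $\Gamma_c$. By Lemma \ref{lem:poles}(b),
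\begin{equation}
\sum_{j,k}t_jt_k\,\Delta^c_{n-j}(b_j,b_k)=0\qquad\text{for all }t\in H_c.
\end{equation}
Fix $t$ and a unit vector $y$. The equation holds for almost every prefix, so it is a polynomial identity in $b_1,\dots,b_{n-1}$. Its terms of degree two give
\begin{equation}\label{eq:alt}
\Delta^c_s(b,b')+\Delta^c_{s'}(b',b)=0\qquad(1\le s,s'<n).
\end{equation}
This holds for all $y$ by linearity. Thus $\Delta^c_1=\dots=\Delta^c_{n-1}$ is alternating. The sequence $\Delta^c_{s+1}-\Delta^c_s$ vanishes at $n-2\ge\nu$ consecutive integers, hence identically, which proves (K2) for $c$. The term of $c$ in \eqref{eq:datt} now reduces to $\sum_j\alpha_{c,j}\dot M_cb_j$. Multiplying \eqref{eq:datt} by $Z_c$ and restricting again gives $\dot M_c\sum_jt_jb_j=0$, whence $\dot M_c=0$.

Only the class with zero gate remains, if there is one. Its weights $\alpha_{c,j}=1/n$ do not depend on $T$. Suppose that its term is independent of $y$. The part linear in $y$ and of degree zero in $b_1,\dots,b_{n-1}$ gives $\dot M_c=0$. The part linear in $y$ and of degree two gives \eqref{eq:alt}, because $1/n-1/n^2$ and $1/n^2$ are nonzero. As above, (K2) follows.
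\end{proof}

Near a pole, a block sends the residual stream to infinity, and later blocks see only the direction of escape. The next two lemmas make this precise. The \emph{escape cone} $\mathcal C(y)\subseteq\C^d$ of a block is the set of limits of sequences $\kappa_iB(y;T_i)$, with $T_i\in\T$ and complex $\kappa_i\to0$. It is closed and stable under scalar multiplication.

\begin{lemm}\label{lem:rigid}
Consider a block that is not collapsed, and a continuous map $g$ from $\R^d$ to a Euclidean space. Suppose that for each real unit vector $v$ there is a finite set containing $g(x)$ whenever $v\in\mathcal C(N(x))$. Then $g$ is constant.
\end{lemm}

\begin{proof}
We claim that, for a dense set of $x$, a single nonzero real vector lies in $\mathcal C(N(ax))$ for all $a>0$. Then $a\mapsto g(ax)$ is continuous with finite range, so $g(x)=g(0)$, and the lemma follows by density.

For a feed-forward block, apply Lemma \ref{lem:poles}(a) to the nonzero classes with $M_c\ne0$. For the resulting class, \eqref{eq:B} shows that $M_cy\in\mathcal C(y)$ whenever $z_c\ne0$. Since $N(ax)$ is a positive multiple of $x$, the vector $M_cx$ works whenever $(w_c^\top x)M_cx\ne0$.

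For an attention block, choose a nonzero class with $M_c\ne0$. At a point of $\Gamma_c$ lying on no other $\Gamma_{c'}$, the function $Z_cB$ has the value $M_c\sum_jt_jb_j$. Such points are dense in $\Gamma_c$, so this vector lies in $\mathcal C(y)$ for every $t\in H_c$. Choose distinct $j,k\in J_c$ below $n$. Take $t_j=\rho$, $t_k=-\rho-(n-2)$, and all other entries equal to $1$. Dividing by $\rho\to\infty$ shows that $M_c(b_j-b_k)\in\mathcal C(y)$ for every $y$. This vector is real, and nonzero by generality.
\end{proof}

To pass to such limits through nested square roots, we use places. A \emph{place} of a field $F\supseteq\C$ is a $\C$-algebra homomorphism to $\C$ from a valuation ring of $F$ containing $\C$. The elements of that ring are called \emph{finite}. Every $\C$-algebra homomorphism from a subalgebra of $F$ to $\C$ extends to a place \cite[Theorem 5.21]{am}.

\begin{lemm}\label{lem:place}
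Let $x(T)$ be a vector of rational functions on a torus. Suppose that $\kappa_ix(T_i)\to v$, where $\kappa_i\to0$ and $v$ is a real unit vector. Then every field $F\supseteq\C(T)$ has a place with the following property. If $x'-x$ has finite entries and $\tau^2(1+x'^\top x')=1$, then
\begin{equation}
\tau\mapsto0,\qquad\tau x'\mapsto\pm v.
\end{equation}
If the $T_i$ converge to a point $T_*$ of the torus, we may also require $T\mapsto T_*$.
\end{lemm}

\begin{proof}
Put $\kappa=1/(v^\top x)$. Along the sequence $T_i$, the pair $(\kappa,\kappa x)$ tends to $(0,v)$. Taking limits thus defines a homomorphism $\C[\kappa,\kappa x]\to\C$. If $T_i\to T_*$, we adjoin the coordinates of $T$ to its domain. Extend it to a place. Then $\kappa x'\mapsto v$, and $(\kappa/\tau)^2=\kappa^2+(\kappa x')^\top(\kappa x')\mapsto1$. Hence $\tau/\kappa\mapsto\pm1$, which gives both claims.
\end{proof}

We now assemble the blocks. Let $\Lambda_l$ and $\T_l$ belong to the $l$-th block. For independent variables $\xi\in\R^d$ and $T_l\in\T_l^+$, define
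\begin{equation}\label{eq:free}
x^0=\xi,\qquad\tau^l=(1+\|x^l\|^2)^{-1/2},\qquad y^l=\tau^lx^l,\qquad x^l=x^{l-1}+B_l(y^{l-1};T_l).
\end{equation}
These are Nash functions. For fixed $T_1,\dots,T_l$, the difference $x^l-\xi$ is bounded, so $\xi\mapsto x^l$ is onto. The successive substitutions $T_l^\psi=e^{\psi(y^{l-1})}$ recover the actual states of the last token. We refer to them as evaluation \emph{along the network}.

\begin{prop}\label{prop:free}
Suppose that no block is collapsed, and let $0\le l\le L$.
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item A Nash function of $(\xi,T_1,\dots,T_l)$ that vanishes along the network is zero.
\item If $l\ge1$ and $\psi$ is a nonconstant real polynomial, then $\psi(y^l)$ does not agree along the network with any Nash function of $(\xi,T_1,\dots,T_{l-1})$.
\end{enumerate}
\end{prop}

\begin{proof}
We use induction on $l$. The case $l=0$ is trivial.

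Assume (a) for some $l\ge1$, and suppose that (b) fails for $l$. By (a), the two functions agree identically, so $\psi(y^l)$ is independent of $T_l$. Since $x^{l-1}$ takes every value, the continuous function
\begin{equation}
g(x)=\psi\big(N(x+B_l(N(x);T_l))\big)
\end{equation}
is independent of $T_l$ for every $x\in\R^d$. Fix $x$ and a real unit vector $v\in\mathcal C(N(x))$. Apply Lemma \ref{lem:place} to $x^l=x+B_l(N(x);T_l)$ and the field $\C(T_l,\tau^l)$. The place fixes the constant $g(x)$, so $g(x)=\psi(\pm v)$. By Lemma \ref{lem:rigid}, $g$ is constant. Hence $\psi(y^l)$ is constant along the network. This is impossible, because there $y^l$ takes every value in the open unit ball.

Now assume the proposition for $l<L$. Take bases of $\Lambda_1,\dots,\Lambda_{l+1}$, evaluated along the network at $y^0,\dots,y^l$ respectively. Suppose that an integer combination of these functions is constant. Its part in $\Lambda_{l+1}$ must vanish, by (b) if $l\geq1$ and directly if $l=0$. Exponentiating the rest gives a monomial in $T_1,\dots,T_l$ that is constant along the network, and it is trivial by (a). Thus the functions are linearly independent over $\mathbb Q$ modulo constants. By \eqref{eq:free}, they are algebraic over the field generated by $\xi$ and their exponentials. Corollary \ref{cor:ax} gives (a) for $l+1$.
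\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Let $\dot f_\W=0$, and suppose that $l$ is the first block violating (K1)--(K4). Then the inputs of block $l$ have zero derivative at every position.

Fix a general prefix. The Jacobian of $N$ at $x^k$ is $\tau^k(I-y^k(y^k)^\top)$. The derivatives of the states of the last token are therefore obtained by evaluating, along the network, the recursion
\begin{equation}\label{eq:rec}
\dot x^l=G_l(y^{l-1};T_l),\qquad
\dot x^k=\dot x^{k-1}+\tau^{k-1}D_k(y^{k-1};T_k)\,\dot x^{k-1}+G_k(y^{k-1};T_k)\quad(k>l).
\end{equation}
Here $G_l=\dot B_l$. For $k>l$, the matrix $D_k$ is the derivative of the block in $y$, multiplied by $I-yy^\top$. The vector $G_k$ is its derivative along the variations of its weights and of $b_1,\dots,b_{n-1}$, which do not depend on $\xi$. All entries of $D_k$ and $G_k$ are polynomial in $y$ and rational in $T_k$, with denominators positive on $\T_k^+$. So the $\dot x^k$ are Nash functions, and Proposition \ref{prop:free}(a) gives
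\begin{equation}\label{eq:zero}
\dot x^L(\xi,T_1,\dots,T_L)=0\qquad\text{identically.}
\end{equation}

\textbf{Step 1: $\dot B_l$ is independent of $T_l$.} Fix all $T_k$, and let $\xi=au$ with $\|u\|=1$ and $a\to\infty$. Then $\tau^k\to0$ and $y^k\to u$ for every $k$. From \eqref{eq:rec} and \eqref{eq:zero} we obtain
\begin{equation}
\sum_{k\ge l}G_k(u;T_k)=0.
\end{equation}
Only one summand involves $T_l$, so $\dot B_l(u;T_l)$ does not depend on it. The prefix was arbitrary. By Lemma \ref{lem:block}, $\dot B_l(y;T_l)=\dot B_l(y)$ for all $y$.

\textbf{Step 2: $\dot B_l$ is independent of $y$.} Set $T_k=1$ for $k\ne l$. Given $x\in\R^d$, fix $\xi$ with $x^{l-1}=x$. Let $v$ be a real unit vector in the escape cone of block $l$ at $N(x)$. Apply Lemma \ref{lem:place} to $x^l$ and the field $\C(T_l,\tau^l,\dots,\tau^L)$. For $k>l$, the map $B_k(\,\cdot\,;1)$ is polynomial. By induction on $k\ge l$, the difference $x^k-x^l$ is finite, $\tau^k\mapsto0$, and $y^k\mapsto\pm v$. The vector $\dot x^l=\dot B_l(N(x))$ is a constant of this field. Applying the place to \eqref{eq:rec} and \eqref{eq:zero} yields
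\begin{equation}
\dot B_l(N(x))=-\sum_{k>l}G_k(\pm v;1)
\end{equation}
for some choice of signs. For each $v$, the right-hand side has finitely many possible values. By Lemma \ref{lem:rigid}, the polynomial $\dot B_l$ is constant in $y$.

This holds for every general prefix. By Lemma \ref{lem:block}, block $l$ satisfies (K1)--(K4), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:fiber}, the kernel has dimension at least $\gamma$ everywhere, and greater than $\gamma$ at subnetworks. Suppose that $\W$ is not a subnetwork and has no opposite gates, as is the case for generic weights. Every class is then nonzero and consists of one unit with $M\ne0$, so Theorem \ref{thm:kernel} applies. Condition (K1) gives $\dot M=0$, and (K3) gives $\dot w=0$. Condition (K2) gives $(y^\top\dot A_sb)Mb=0$ for all $y,b,s$, so $\dot A_s=0$ and $\dot C=0$. By Lemma \ref{lem:fiber}, the kernel has dimension exactly $\gamma$.
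\end{proof}

\begin{rmk}[Opposite gates]
Take a block of two neurons with gates $w$ and $-w$ and nonzero value matrices $M=au^\top$, $M'=a'u'^\top$, with $r=1$. If $a$ and $a'$ are independent, then (K3) fixes the gates, and (K1) and (K4) give $\dot M\pm\dot M'=0$. So the block is regular. If $M'=-M$, the pair computes $(w^\top y)My$, and scale can be traded between $w$ and $M$. This is a critical point that is not a subnetwork, so the hypothesis of Theorem \ref{thm:main} is needed.

A collapsed block that is not a subnetwork consists of pairs with opposite gates and $M'=-M$. Thus collapsed blocks always cause criticality, and we obtain a criterion valid at \emph{every} parameter: $\W$ is critical if and only if some block is collapsed or the linear system (K1)--(K4) has a solution space of dimension greater than $\gamma$.
\end{rmk}

\begin{cor}\label{cor:llc}
At every regular point, $\lambda(\W)=\frac12\dim\mathcal M$. At every subnetwork, $\lambda(\W)\le\frac12(\dim\mathcal M-1)$. Hence, in the absence of opposite gates, $\lambda(\W)<\frac12\dim\mathcal M$ exactly at subnetworks.
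\end{cor}

\begin{proof}
The smooth nonnegative function $\mathcal K$ vanishes on the submanifold of Lemma \ref{lem:fiber}. Near $\W$, it is therefore at most a constant times the squared distance to that submanifold, so $\lambda(\W)$ is at most half its codimension. At a regular point, the tangent space of the submanifold is the whole kernel of the Hessian. Then $\mathcal K$ is also bounded below by a positive multiple of the squared distance, and equality holds.
\end{proof}

\section{Conclusions and Future Work}

We have classified the critical points of deep pre-normalized transformers. Unless a block collapses, every direction of zero Fisher information is a sum of such directions for single blocks. Apart from opposite gates, both the rank and the local learning coefficient drop exactly where the network can be pruned. The form of Occam's Razor proposed in \cite{source} for monomial networks thus holds for an architecture in practical use.

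Three questions remain. First, our tokens range over an open set. With a finite vocabulary, further critical points may appear. Second, parameters with a collapsed block are critical, but we have not computed their rank. Third, Corollary \ref{cor:llc} only bounds the learning coefficient at subnetworks. Since ranks add over blocks, it is natural to ask whether learning coefficients do as well.

\appendix

\section{Identifiability of Transformers}

Theorem \ref{thm:kernel} has a global counterpart, which also needs no genericity.

\begin{thm}
Consider two transformers with the same $d$, $n$, activation and angles, and with blocks $B_1,\dots,B_L$ and $\tilde B_1,\dots,\tilde B_{\tilde L}$, none of them collapsed. If they compute the same function, then $L=\tilde L$, and $B_l=\tilde B_l$ as functions for every $l$.
\end{thm}

\begin{proof}
Since \eqref{eq:update} is onto, equal first blocks can be cancelled. By induction and symmetry, it suffices to show that $L\ge1$ implies $\tilde L\geq1$ and $B_1=\tilde B_1$. If $\tilde L=0$, we read $\tilde B_1$ as an empty sum of units of the same type as those of $B_1$. We call the blocks of index at least two, in either network, the \emph{later} blocks.

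Choose a prefix that is general for both networks. If the first blocks have the same type, then $B_1-\tilde B_1$ is itself a block, and we require generality for it too. Otherwise we require $\Lambda_1\cap\tilde\Lambda_1=0$. This holds for almost every prefix, because the feed-forward exponents generate a fixed countable group of odd polynomials. Let $\T_\circ$ be the torus of $\Lambda_\circ=\Lambda_1+\tilde\Lambda_1$.

Let $z$ range over the exponents of both networks, each evaluated along its own network. The functions $z-z(0)$ generate a free abelian group, with torus $\mathbb S$. Replacing $e^z$ by $e^{z(0)}T^{z-z(0)}$ maps $\mathbb S$ to $\T_\circ$ and to the torus of each block, preserving positive points. By Corollary \ref{cor:ax}, the final states \eqref{eq:free} of the two networks agree on $\R^d\times\mathbb S^+$. Letting $\xi\to\infty$ in the direction of a unit vector $u$ gives
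\begin{equation}\label{eq:global}
\sum_lB_l(u;T)=\sum_l\tilde B_l(u;T)\qquad\text{on }\mathbb S.
\end{equation}

\textbf{Step 1: the first blocks differ by a polynomial.} Let $\T'$ be the torus of a later block. By Proposition \ref{prop:free}(b), no nonzero element of its group of exponents agrees along the network with an element of $\Lambda_\circ$ up to a constant. So $\mathbb S\to\T_\circ\times\T'$ is a translate of a surjective homomorphism. Hence the preimages in $\mathbb S$ of a hypersurface of $\T_\circ$ and of a hypersurface of $\T'$ have no common component. By \eqref{eq:global}, the function $B_1(u;\cdot)-\tilde B_1(u;\cdot)$ has no pole on $\T_\circ$.

By Lemma \ref{lem:poles} and \eqref{eq:B}, a block that is not collapsed has a pole for almost every unit vector $u$. If the types differed, the poles of $B_1$ would survive on $\T_\circ=\T_1\times\tilde\T_1$. So the types agree and $B_1-\tilde B_1$ is collapsed. In particular $\tilde L\ge1$, and $\tilde B_1(y;T)=B_1(y;T)+P(y)$. Here $P$ is a quadratic form in the feed-forward case. In the attention case, $P=\frac1n(\tilde M_0-M_0)\sum_jb_j$, where the index $0$ denotes the class with zero gate.

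\textbf{Step 2: the polynomial vanishes.} By Lemma \ref{lem:poles} and the absence of common components, there is a point $T_*\in\mathbb S$ where the denominators of all later blocks are nonzero, and where exactly one class $c$ of $B_1$ with $M_c\ne0$ has a vanishing denominator. In the attention case, the images of such points contain a Zariski dense open subset of $H_c$, so we may assume that the image $t$ of $T_*$ is real. Put $v(y)=M_cy$ in the feed-forward case and $v(y)=M_c\sum_jt_jb_j$ in the attention case. This is a nonzero real affine map of $y$.

For $y=N(\xi)$ in a dense open subset of the unit ball, the state $x^1$ escapes in the direction $\hat v=v(y)/\|v(y)\|$ as $T\to T_*$. Apply Lemma \ref{lem:place}, with $T\mapsto T_*$, to the field generated over $\C(T)$ by the normalizing factors of both networks. Since $\tilde x^1=x^1+P(y)$, induction shows that the normalized inputs of all later blocks map to $\pm\hat v$. Equality of the final states gives
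\begin{equation}
P(y)=\sum_{l\ge2}B_l(\pm\hat v;T_*)-\sum_{l\ge2}\tilde B_l(\pm\hat v;T_*).
\end{equation}
One choice of signs works for a set of $y$ of positive measure. By analyticity, it works on a connected component of $\{y\in\R^d:v(y)\ne0\}$, which contains a half-space. The right-hand side is bounded there, so $P$ is constant in $y$. This forces $P=0$ in the feed-forward case and $M_0=\tilde M_0$ in the attention case. Together with Step 1, it gives $B_1=\tilde B_1$ at every position.
\end{proof}

\section{Embeddings and Shared Weights}\label{app:emb}

Add an embedding $E\in\R^{d\times d_{\mathrm{in}}}$ and an unembedding $U\in\R^{d_{\mathrm{out}}\times d}$ as parameters, and consider the map
\begin{equation}
(\xi_1,\dots,\xi_n)\longmapsto U\,N\big(f_\W(E\xi_1,\dots,E\xi_n)\big),\qquad \xi_i\in\R^{d_{\mathrm{in}}}.
\end{equation}
It is invariant under $g\in\mathrm O(d)$, which multiplies $E$, all factors and all gates of neurons on the left, and replaces $U$ by $Ug^\top$.

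\begin{prop}
If $E$ and $U$ have rank $d$, the kernel of the Jacobian at $(E,\W,U)$ is the direct sum of $\ker\J_\W\varphi$ and the tangent space of the $\mathrm O(d)$-orbit.
\end{prop}

\begin{proof}
Both spaces lie in the kernel, and they meet trivially because $E$ is onto. Conversely, let $(\dot E,\dot\W,\dot U)$ be in the kernel. Set the prefix to zero, put $x=E\xi_n$, and let $f'$ be the derivative of $f=f_\W$ in its last token. Then
\begin{equation}
\dot U\,N(f)+U\,N'(f)\,\big(\dot f+f'\dot E\xi_n\big)=0.
\end{equation}
The matrix $N'(f)$ is invertible. As $\|x\|\to\infty$, we have $f=x+O(1)$, $f'=I+O(1/\|x\|)$ and $\dot f=O(1)$. Adding elements of $\ker E$ to $\xi_n$ shows that $\dot E$ vanishes on $\ker E$, so $\dot E=\Omega E$. Since $N(f)$ fills the unit ball, also $\dot U=U\Theta$.

Letting $x\to\infty$ in the direction of a unit vector $u$ gives $(\Theta+\Omega)u=(u^\top\Omega u)u$. Hence $\Theta+\Omega=aI$ for a scalar $a$, and $\Omega-aI$ is skew-symmetric. After subtracting a tangent vector of the orbit, we may assume $\Theta=0$ and $\Omega=aI$. Then $\dot f+af'x=0$, which forces $a=0$ because $\dot f$ is bounded. Thus $\dot E=0$ and $\dot U=0$. Returning to arbitrary prefixes gives $\dot\W\in\ker\J_\W\varphi$.
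\end{proof}

Sharing weights restricts $\varphi$ to a linear subspace of $\mathcal W$, so the kernel is the intersection of that subspace with the kernel in Theorem \ref{thm:kernel}. This covers looped transformers and grouped-query attention, where the heads of a group share $V$ and the $K_t$. In the latter case, suppose that every class is nonzero and consists of one unit with $M\neq0$. As in the proof of Theorem \ref{thm:main}, a kernel vector fixes all gates and value matrices to first order. Stack the matrices $O$ of each group, and likewise the $Q_t$ for each $t$. If the stacked factors, the shared factors and the factors of the neurons have full rank, the argument of Lemma \ref{lem:fiber} shows that the kernel is exactly the tangent space of the gauge orbit.

\end{document}
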